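# EFFECTIVE RELAXATION OF ANISOTROPIC INTERFACE ENERGIES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation of an anisotropic multiphase interface energy is given by a cell problem over partitions of unbounded complexity. We prove an a priori error estimate for this problem, for positive Lipschitz surface tensions, any finite number of phases and any dimension. If only polyhedral partitions carried by $K$ hyperplanes are admitted, the error is $O((\log K)^{-\gamma})$, where $\gamma>0$ depends only on the dimension. The main step is a finite-dimensional criterion for lower semicontinuity up to a prescribed error. As a consequence, for semialgebraic surface tensions defined over $\mathbb Q$, the relaxed surface tensions can be computed to any guaranteed accuracy.

## 1. Introduction

Let a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, be shared among $N\geq 2$ phases, described by a map $u:\Omega\to\{1,\dots,N\}$. We are interested in the problem

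$$\text{minimize}\quad \mathcal J(u)=\sum_{i=1}^N\int_{\{u=i\}}g_i\,dx+\mathcal I_\varphi(u;\Omega),\qquad \mathcal I_\varphi(u;\Omega)=\int_{J_u\cap\Omega}\varphi_{u^-u^+}(\nu)\,d\mathcal H^{d-1}.\tag{1.1}$$

Here $J_u$ is the union of the interfaces, $\nu$ is the normal pointing from the phase $u^-$ to the phase $u^+$, and $\varphi_{ij}(\nu)>0$ is the surface tension.

In the isotropic case $\varphi_{ij}(\nu)=\alpha_{ij}$, the energy is lower semicontinuous exactly when $\alpha_{ij}\le\alpha_{ik}+\alpha_{kj}$ for all $i,j,k$. Its relaxation is found by solving a shortest path problem [3]. This finite description underlies the nonlocal approximations of Esedoglu and Otto [15] and of Amstutz, Gourion and Zabiba [5]; see also [17]. The paper [5] ends by asking about other types of interface energies. Since Γ-limits are lower semicontinuous, one first needs to recognize lower semicontinuity and to determine the relaxation when it fails.

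For anisotropic tensions the triangle inequality is no longer sufficient [3, 9, 20]. Ambrosio and Braides [3] showed that the relaxed tension $\overline\varphi_{ij}(\nu)$ is the infimum of the energy over all compactly supported perturbations of a flat interface in a unit cube. Lower semicontinuity amounts to $\overline\varphi=\varphi$, a property called BV-ellipticity. Convexity conditions and convex relaxations [3, 10, 11, 20] provide lower bounds for $\overline\varphi$. Such a bound is exact for a continuum of phases when the tension is a one-homogeneous function of the jump [14], but that result does not cover (1.1). Polyhedral partitions provide upper bounds, which converge by [8]. General nonlocal energies lead again to abstract cell formulas [1]. To our knowledge, none of these approaches tells when a computed value is within a given distance of $\overline\varphi$.

We answer this question. Denote by $T_K\varphi$ the value of the cell problem restricted to partitions whose interfaces lie in at most $K$ hyperplanes. Suppose that, on the unit sphere, $1\le\varphi_{ij}\le\Lambda$ and $\log\varphi_{ij}$ is $\Lambda$-Lipschitz, with $\Lambda\ge2$. Our main result, Theorem 6.1, states that for $0<\varepsilon\le1$

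$$\overline\varphi\le T_K\varphi\le\overline\varphi+\varepsilon\qquad\text{whenever}\qquad K\ge\exp\big((N\Lambda/\varepsilon)^{C(d)}\big).\tag{1.2}$$

Neither convexity nor a triangle inequality is assumed.

The difficulty is that a nearly optimal partition may carry microstructure on arbitrarily many scales. Erasing the fine scales is harmless only if the energy is already known to be lower semicontinuous. We break this circularity by a continuity argument along the family $\varphi_{ij}(p)+t|p|$, for smooth convex $\varphi$. The family is BV-elliptic for large $t$. Suppose that it is BV-elliptic at some $t$ which is not too small, and that no partition of bounded complexity improves noticeably on a flat interface for $\varphi$. We show that flatness of almost minimizers then propagates from each scale to the next. This excludes third phases altogether, and allows $t$ to be decreased by a fixed amount.

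Several tools are borrowed. The selection of a good scale is a form of quantitative differentiation, as in Cheeger, Kleiner and Naor [12], and is related to the monotonicity arguments of [5, 15]. The improvement of flatness follows the pattern of the regularity theories of De Giorgi, Almgren and Evans [2, 16, 19]. Its iteration at a fixed accuracy is in the spirit of Avellaneda and Lin [6]. For isotropic tensions with strict triangle inequalities, the exclusion of third phases is due to White [21] and Leonardi [18].

Section 2 sets up the cell problems. Section 3 deals with polyhedral approximation, and section 4 with the improvement of flatness. The criterion for lower semicontinuity is proved in section 5, and the estimate (1.2) in section 6. Section 7 draws algorithmic consequences and returns to problem (1.1). A geometric construction is postponed to the appendix.

## 2. Preliminary: cell problems

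### 2.1. Notation

A *density* is a family $\varphi=(\varphi_{ij})_{i\ne j}$ of continuous, positively one-homogeneous functions on $\mathbb R^d$, positive away from $0$, with $\varphi_{ij}(p)=\varphi_{ji}(-p)$. Inequalities between densities and numbers are understood on the unit sphere. Accordingly $\varphi+t$ means $\varphi_{ij}(p)+t|p|$.

For $\Lambda\ge2$, let $\mathcal D(\Lambda)$ be the set of densities with $1\le\varphi\le\Lambda$ and

$$|\log\varphi_{ij}(\nu)-\log\varphi_{ij}(\nu')|\le\Lambda|\nu-\nu'|\qquad\text{for }|\nu|=|\nu'|=1.$$

It contains every convex density with $1\le\varphi\le\Lambda$. Every Lipschitz density belongs to some $\mathcal D(\Lambda)$ after multiplication by a constant.

A *partition* is a map $u$ with values in $\{1,\dots,N\}$ whose level sets have locally finite perimeter [4]. We write $P(u;U)=\mathcal H^{d-1}(J_u\cap U)$. A partition is *flat* if it is constant or takes two values separated by a hyperplane. We denote by $\mathcal P_K$ the set of partitions of $\mathbb R^d$ whose jump set lies in a union of at most $K$ hyperplanes.

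We set $Q_a=(-a,a)^d$ and $Q'_a=(-a,a)^{d-1}$. The letter $C$ denotes positive constants depending only on $d$. When a parameter $\eta\le1/(N\Lambda)$ has been fixed, $M$ denotes quantities of the form $\eta^{-C}$. Both may change from line to line.

### 2.2. BV-ellipticity

Let $i\ne j$ and $|\nu|=1$. Let $Q$ be any open unit cube centered at $0$ with a face orthogonal to $\nu$. A *competitor* for $(i,j,\nu)$ in $Q$ is a partition of $\mathbb R^d$ which, outside a compact subset of $Q$, equals $i$ on $\{x\cdot\nu<0\}$ and $j$ on $\{x\cdot\nu>0\}$. We define

$$\overline\varphi_{ij}(\nu)=\inf\mathcal I_\varphi(u;Q),\qquad (T_K\varphi)_{ij}(\nu)=\inf_{u\in\mathcal P_K}\mathcal I_\varphi(u;Q),$$

where both infima run over such cubes and competitors. Thus $\overline\varphi\le T_K\varphi\le\varphi$.

The density $\varphi$ is *BV-elliptic* if $\overline\varphi=\varphi$. This property is preserved by sums and positive multiples. By slicing, it holds for the density $|p|$. We recall the following from [3]; see also [4, Theorem 5.14].

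**Theorem 2.1.** *The functional $\mathcal I_\varphi(\cdot\,;\Omega)$ is lower semicontinuous for convergence in measure if and only if $\varphi$ is BV-elliptic. In general $\overline\varphi$ is BV-elliptic, and $\mathcal I_{\overline\varphi}$ is the lower semicontinuous envelope of $\mathcal I_\varphi$.*

Pasting a partition $v$ into a partition $u$ across the boundary of a cube $Q$ costs at most $(\sup\psi)\,\mathcal H^{d-1}(\partial Q\cap\{u\ne v\})$ for a density $\psi$, inner traces being understood. Hence, if $\psi$ is BV-elliptic and $w$ is flat, then for every open cube $Q$ and every $u$

$$\mathcal I_\psi(w;Q)\le\mathcal I_\psi(u;Q)+(\sup\psi)\,\mathcal H^{d-1}(\partial Q\cap\{u\ne w\}).\tag{2.1}$$

**Lemma 2.2.** *The map $T_K$ is order preserving, is positively homogeneous, and sends $\mathcal D(\Lambda)$ into itself.*

*Proof.* Only the Lipschitz bound needs a comment. Given unit vectors $\nu,\nu'$, there is a rotation $R$ with $R\nu=\nu'$ and $\|R-I\|=|\nu-\nu'|$. Rotating a competitor by $R$ multiplies its energy by at most $e^{\Lambda|\nu-\nu'|}$. □

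**Lemma 2.3.** *Let $\varphi\in\mathcal D(\Lambda)$, $0<\kappa\le1/(C\Lambda^2)$ and $K\ge2/\kappa+2d$. If $T_K\varphi\ge\varphi-\kappa$, then the family $\varphi^c$ of the convex envelopes of the $\varphi_{ij}$ satisfies $\varphi^c\le\varphi\le(1+C\Lambda^2\kappa)\varphi^c$.*

*Proof.* By Carathéodory's theorem it suffices to prove

$$\varphi_{ij}(p+q)\le(1+C\Lambda^2\kappa)\big(\varphi_{ij}(p)+\varphi_{ij}(q)\big).$$

We may assume that $p,q$ are independent, that $\nu=p+q$ is a unit vector, and that $|p|+|q|\le\Lambda$.

In the plane of $p$ and $q$, take the triangle whose outer normals, multiplied by the side lengths, are $\kappa p$, $\kappa q$ and $-\kappa\nu$. Multiply it by a $(d-2)$-cube of side $1-\kappa$. Place adjacent copies of this prism on the flat interface, as many as fit inside the unit cube, and fill them with phase $i$. The uncovered part of the interface and the ends of the prisms have area at most $C\Lambda\kappa$. We obtain a competitor in $\mathcal P_K$, so that

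$$\varphi_{ij}(\nu)-\kappa\le\varphi_{ij}(p)+\varphi_{ij}(q)+C\Lambda^2\kappa.$$

It remains to use $\varphi_{ij}(p)+\varphi_{ij}(q)\ge1$. □

## 3. Approximation of partitions with bounded complexity

For a partition $u$ of $\mathbb R^d$ we measure the distance to flat partitions by

$$b(x,\ell)=\ell^{-d}\min_{w\text{ flat}}|\{u\ne w\}\cap B(x,\ell)|.$$

**Lemma 3.1.** *Let $P=P(u;\mathbb R^d)<\infty$, $\delta\in(0,1)$ and $n=\lceil N^2\delta^{-4d^2}\rceil$. There exists $\ell\in[n^{-n},\delta]$ such that*

$$\int_{\mathbb R^d} b(x,\ell)\,dx\le C\delta\ell P.$$

*Proof.* **Step 1.** We select the scale. For $0\le k\le n$, let $\ell_k=n^{k-n-1}$ and let $\rho_k$ be the uniform probability density on $B(0,2\ell_k)$. Let $\chi_a$ be the characteristic function of $\{u=a\}$, and set $f_a^k=\chi_a*\rho_0*\dots*\rho_k$.

The quantity $\sum_a\int|\nabla f_a^k|$ is nonincreasing in $k$ and bounded by $2P$. Hence there is $k\ge1$ such that, with $\ell=\ell_k$, $\rho=\rho_k$ and $f_a=f_a^{k-1}$,

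$$\sum_a\int\Delta_a\,dx\le\frac{2P}n,\qquad \Delta_a:=|\nabla f_a|*\rho-|\nabla f_a*\rho|\ge0.\tag{3.1}$$

Moreover $\sum_a\|\chi_a-f_a\|_{L^1}\le8\ell P/n$.

**Step 2.** We compare each phase with a half-space. Fix $x$ and set $B=B(x,2\ell)$. Choose a unit vector $\nu_a$ with $(\nabla f_a*\rho)(x)\cdot\nu_a=|\nabla f_a*\rho|(x)$, and put $G_a=\big|\,|\nabla f_a|\nu_a-\nabla f_a\big|$. The Cauchy–Schwarz inequality gives

$$(G_a*\rho)(x)^2\le2\,(|\nabla f_a|*\rho)(x)\,\Delta_a(x).\tag{3.2}$$

Let $H_a$ be an open half-space with inner normal $\nu_a$ such that $|H_a\cap B|=|\{u=a\}\cap B|$. Set $\epsilon_a=\ell^{-d}|(H_a\triangle\{u=a\})\cap B|$.

Take $y\in B\cap\{u=a\}\setminus H_a$ and $z\in B\cap H_a\setminus\{u=a\}$. Then $(z-y)\cdot\nu_a\ge0$, so for almost every such pair

$$1\le|\chi_a-f_a|(y)+|\chi_a-f_a|(z)+4\ell\int_0^1G_a(y+s(z-y))\,ds.$$

Each of $y,z$ ranges over a set of measure $\ell^d\epsilon_a/2$. Integrating, we get

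$$\epsilon_a^2\le C(|\chi_a-f_a|*\rho)(x)+C\ell\,(G_a*\rho)(x).\tag{3.3}$$

**Step 3.** We show that $b(x,\ell)\le C\epsilon^{1/d}$, where $\epsilon=\sum_a\epsilon_a$. We may assume $x=0$, $\ell=1$ and $\epsilon$ small. Outside a set $Z$ of measure at most $\epsilon$, each $y\in B$ lies in exactly one half-space, namely $H_{u(y)}$.

If no $\partial H_a$ meets $B(0,1)$, then $u$ is constant on $B(0,1)\setminus Z$ and we are done. Otherwise let $p\in\partial H_a\cap B(0,1)$ and $C\epsilon^{1/d}<s\le1$. The set $B(p,s)\setminus H_a$ contains a point outside $Z$, which lies in some $H_c$ with $c\ne a$. Thus $H_c\supset\{(y-p)\cdot\nu_c\ge s\}$. Since $H_a\cap H_c\cap B\subset Z$, the wedge

$$\{y\in B(p,1):(y-p)\cdot\nu_a>0,\ (y-p)\cdot\nu_c>0\}$$

has measure at most $Cs$. By reflection through $p$ and dilation, $|B(0,1)\setminus(H_a\cup H_c)|\le Cs$. Therefore $u$ equals $a$ in $H_a$ and $c$ outside $H_a$, except on a subset of $B(0,1)$ of measure at most $Cs$. This proves the claim.

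**Step 4.** Combining step 3 with (3.1)–(3.3) yields $\int b^{2d}dx\le CN\ell Pn^{-1/2}$. On the other hand, the relative isoperimetric inequality gives $b^{1-1/d}\le C\ell^{1-d}P(u;B(x,\ell))$, hence $\int b^{1-1/d}dx\le C\ell P$. Distinguishing the cases $b<\delta^d$ and $b\ge\delta^d$, we have

$$b\le\delta\, b^{1-1/d}+\delta^{d-2d^2}b^{2d}.$$

The result follows by integration. □

**Proposition 3.2.** *Let $u$ be a partition of $\mathbb R^d$, constant outside $Q_2$, with $P(u;\mathbb R^d)\le P$ for some $P\ge1$. Let $0<\kappa<1/2$. There exists $v\in\mathcal P_K$, with $K\le\exp((N\Lambda P/\kappa)^C)$, such that:*

1. *$|\{u\ne v\}|\le\kappa$;*
2. *$\mathcal I_\psi(v;U)\le\mathcal I_\psi(u;U+B(0,\kappa))+\kappa$ for every open set $U$ and every BV-elliptic $\psi\le2\Lambda$;*
3. *if $u$ is constant on $B(x,\kappa)$, then $v$ takes the same value near $x$.*

*Proof.* Apply Lemma 3.1 with $\delta=\kappa/(C\Lambda P)$, for a large $C$, and set $s=\ell/\sqrt d$. By averaging, there are a translate $\mathcal Z$ of $s\mathbb Z^d$ and flat partitions $w_z$, optimal in the definition of $b(z,\ell)$, such that

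$$\sum_{z\in\mathcal Z}|\{u\ne w_z\}\cap B(z,\ell)|\le C\delta\ell P.$$

For $y\in(0,s)^d$, the cubes $Q^z=z+y+(-s,0)^d$ tile $\mathbb R^d$ and satisfy $Q^z\subset B(z,\ell)$. By Fubini's theorem we can choose $y$ so that $u$ has no jump on their faces and

$$\sum_z\mathcal H^{d-1}(\partial Q^z\cap\{u\ne w_z\})\le C\delta P.\tag{3.4}$$

Set $v=w_z$ on $Q^z$. Properties 1 and 3 follow at once, since $2\ell\le\kappa$. In particular $v$ is constant outside $Q_3$, so $C\ell^{-d}$ hyperplanes carry its jump set.

The jumps of $v$ on the faces of the cubes have area at most $C\delta P$, by (3.4). Inside each cube meeting $U$ we apply (2.1). Summing and using (3.4) again gives property 2. □

## 4. Almost minimizers and improvement of flatness

### 4.1. Setting

Throughout this section we make the following assumption.

**(H)** *The density $\varphi$ is convex, $1\le\varphi\le\Lambda$, and each $\varphi_{ij}$ is of class $C^3$ away from $0$. Its derivatives of order at most three are bounded on the unit sphere by $A\ge1$. Moreover $0<\eta\le1/(N\Lambda A)$.*

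We consider $\psi=\varphi+t$ with $\eta\le t\le\Lambda$. For partitions of $\mathbb R^d$ we set

$$\operatorname{dist}(u,w)=\sum_a\big|D(\chi_{\{u=a\}}-\chi_{\{w=a\}})\big|(\mathbb R^d).$$

Given $0<\kappa\le1/4$, we say that $u$ is *$\kappa$-minimal* if

$$\mathcal I_\psi(u;U)\le\mathcal I_\psi(w;U)+\kappa\operatorname{dist}(u,w)$$

whenever $U$ is bounded and open and $\{w\ne u\}\Subset U$. This notion is invariant under translations and dilations.

**Lemma 4.1.** *Let $u$ be $\kappa$-minimal. Then $P(u;B(x,\rho))\le C\Lambda\rho^{d-1}$ for every ball. If $|\{u\ne a\}\cap B(x,\rho)|\le(\rho/C\Lambda)^d$, then $u=a$ a.e. in $B(x,\rho/2)$. Finally,*

$$\mathcal I_\psi(u;Q_2)\le\mathcal I_\psi(w;Q_2)+M\kappa\qquad\text{if }\{w\ne u\}\Subset Q_2.\tag{4.1}$$

*Proof.* Let $m(\rho)=|\{u\ne a\}\cap B(x,\rho)|$, and let $w$ be obtained by setting $u=a$ in the ball. For a.e. $\rho$ we have $\operatorname{dist}(u,w)\le2P(u;B(x,\rho))+2m'(\rho)$. Minimality then gives $P(u;B(x,\rho))\le5\Lambda m'(\rho)$, which proves the first claim.

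By the isoperimetric inequality, $m^{1-1/d}\le C\Lambda m'$. Integrating over $(\rho/2,\rho)$ proves the second claim.

In (4.1) we may assume $\mathcal I_\psi(w;Q_2)\le\mathcal I_\psi(u;Q_2)$, and then $\operatorname{dist}(u,w)\le C\Lambda^2$. □

Fix two phases $i\ne j$ and write points as $(x',y)\in\mathbb R^{d-1}\times\mathbb R$. Let $u_0$ equal $i$ for $y<0$ and $j$ for $y>0$. Put $\lambda(i)=0$, $\lambda(j)=1$ and $\lambda=1/2$ on the other phases. With $\zeta=\nabla\psi_{ij}(e_d)$, we associate with a partition $w$ the measures

$$X_w=P(w;\cdot)-e_d\cdot D\lambda(w),\qquad Y_w=\mathcal I_\psi(w;\cdot)-\zeta\cdot D\lambda(w).$$

Both vanish for $w=u_0$. The total masses of the subtracted terms do not change under compactly supported modifications of $w$.

On an interface from $i$ to $j$, the densities of $X_w$ and $Y_w$ are $|\nu-e_d|^2/2$ and $\psi_{ij}(\nu)-\zeta\cdot\nu$. On any interface involving another phase, the density of $X_w$ is at least $1/2$. By Taylor's formula,

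$$X_w\ge0,\qquad |Y_w|\le MX_w.\tag{4.2}$$

### 4.2. Propagation of flatness

We say that $u$ is *$h$-flat* in $B(x,\rho)$ if some flat partition $w$ with values in $\{i,j\}$ satisfies $|\{u\ne w\}\cap B(x,\rho)|\le h\rho^d$.

**Proposition 4.2.** *Assume (H). There exist $r<1$ and $h<|B(0,1)|$, both powers of $\eta$ with exponents depending only on $d$, and an integer $K_*\le\exp(\eta^{-C})$, with the following property. Set $\kappa=h^4$. Suppose that $\psi$ is BV-elliptic and that*

$$T_{K_*}\varphi\ge\varphi-\kappa.\tag{4.3}$$

*If a $\kappa$-minimal partition is $h$-flat in $B(x,\rho)$, then it is $h$-flat in $B(x,r\rho)$.*

*Proof.* The quantities $M$ below do not depend on $r$ or $h$, which are fixed at the end. Every smallness requirement on $h$ is met by taking a large enough power of $\eta$.

By scaling, let $\rho=3\sqrt d+1$. We will have $r\rho\le1/4$. If the flat partition approximating $u$ is constant on $B(x,1/2)$, the result follows from Lemma 4.1. Otherwise we apply a rigid motion, to the densities as well, so that this partition is $u_0$ and $x=(0,y_0)$ with $|y_0|\le1/2$. Then $|\{u\ne u_0\}\cap Q_3|\le Ch$. By Lemma 4.1, there is $\sigma=Mh^{1/d}$ such that $u=u_0$ on $Q_2\cap\{|y|>\sigma\}$.

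**Step 1: reduction to a polyhedral partition.** Apply Proposition 3.2 to the restriction of $u$ to $Q_2$, extended by a constant. We get $v\in\mathcal P_{K_0}$, with $K_0=\lfloor\exp((M/\kappa)^C)\rfloor$, and we set $K_*=K_0+4d$. We have

$$v=u_0\text{ on }Q_1\cap\{|y|>2\sigma\},\qquad|\{v\ne u_0\}\cap Q_1|\le Mh,\qquad P(v;Q_1)\le M.$$

By averaging, there is $a\in(1,3/2)$ such that $u$ and $v$ do not jump on $\partial Q_a$ and

$$\mathcal I_\psi(u;Q_{a+\kappa}\setminus Q_a)+\mathcal H^{d-1}(\partial Q_a\cap\{u\ne v\})\le M\kappa.$$

As $\psi$ is BV-elliptic, Proposition 3.2 gives $\mathcal I_\psi(v;Q_a)\le\mathcal I_\psi(u;Q_a)+M\kappa$. We can paste any modification $w$ of $v$ into $u$ across $\partial Q_a$ and use (4.1). This yields

$$\mathcal I_\psi(v;Q_1)\le\mathcal I_\psi(w;Q_1)+M\kappa\qquad\text{if }\{w\ne v\}\Subset Q_1.\tag{4.4}$$

For $a\in[1/2,1]$, let $E(a)=X_v(Q_a)=P(v;Q_a)-|Q'_a|$. Let $S$ be the set of $x'\in Q'_1$ such that $v(x',\cdot)$ jumps more than once in $(-1,1)$. Slicing gives

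$$|S\cap Q'_a|\le E(a),\qquad|\{v\notin\{i,j\}\}\cap Q_a|\le4\sigma E(a).\tag{4.5}$$

**Step 2: a superlinear bound for the excess.** We prove that

$$E(1/2)\le Mh^{1+1/(4d)}.\tag{4.6}$$

Set $s=\sqrt\sigma$ and $\beta=1/(8d+2)$; we may assume $8s\le\beta$. Let $1/2\le a\le1-\beta$ and $c\in(a+2s,a+\beta-2s)$.

We pinch $v$ along $\{|x'|_\infty=c\}$. Namely, let $q_c(x')=s\,\big||x'|_\infty-c\big|$, and define $v_c$ in $Q_1$ as $v$ where $|y|<q_c(x')$ and $u_0$ elsewhere. It differs from $v$ only in the compact set

$$U_c=\big\{\big||x'|_\infty-c\big|\le2s,\ |y|\le2\sigma\big\}.$$

Let $v^{\rm in}$ equal $v_c$ in $Q_1\cap\{|x'|_\infty<c\}$ and $u_0$ elsewhere. Let $v^{\rm out}$ equal $u_0$ in that set and $v_c$ in the rest of $Q_1$. No interface is created on the wall $\{|x'|_\infty=c\}$, hence

$$Y_{v_c}(Q_1)=Y_{v^{\rm in}}(Q_1)+Y_{v^{\rm out}}(Q_1).$$

Up to a dilation, $v^{\rm in}$ is a competitor in $\mathcal P_{K_*}$, and it agrees with $v$ in $Q_a$. Thus (4.3) implies

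$$Y_{v^{\rm in}}(Q_1)\ge tX_{v^{\rm in}}(Q_1)-C\kappa\ge\eta E(a)-C\kappa.$$

By (4.4), $Y_{v^{\rm out}}(Q_1)\ge Y_v(Q_1)-M\kappa$. Using (4.2), we arrive at

$$\eta E(a)\le Y_{v_c}(U_c)-Y_v(U_c)+M\kappa\le M\big(X_v(U_c)+X_{v_c}(\Sigma_c)+\kappa\big),\tag{4.7}$$

where $\Sigma_c=U_c\cap\{|y|=q_c(x')\}$.

For a.e. $c$, no facet of $v$ lies on $\Sigma_c$. Consider the upper part of $\Sigma_c$. There the mass of $X_{v_c}$ per unit projected area is $0$ where $v=j$, at most $s^2$ where $v=i$, and at most $1$ otherwise. The lower part is symmetric.

For fixed $x'$, the map $c\mapsto q_c(x')$ takes each value at most twice and has slope $\pm s$. Together with (4.5), this gives

$$\int X_{v_c}(\Sigma_c)\,dc\le\frac2s\big(s^2Mh+4\sigma E(a+\beta)\big),\qquad\int X_v(U_c)\,dc\le4sE(a+\beta).$$

We average (4.7) over $c$. Since $s\le Mh^{1/(2d)}$, for small $h$ we obtain

$$E(a)\le Ms\big(E(a+\beta)+h\big)+M\kappa\le h^{1/(4d)}\big(E(a+\beta)+2h\big).$$

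Iterating $4d+1$ times and using $E(1)\le M$ proves (4.6).

**Step 3: the linearized equation.** Define

$$f(x')=\int_{-1}^1\big(\lambda(u_0)-\lambda(v)\big)(x',y)\,dy.$$

Then $\|f\|_{L^1(Q'_1)}\le Mh$. For $x'\notin S$, the number $f(x')$ is the height of the unique jump of $v(x',\cdot)$.

Let $\vartheta\in C_c^\infty(Q'_{1/2})$ with $|\nabla\vartheta|\le1$. The shear $(x',y)\mapsto(x',y+\tau\vartheta(x'))$, with $\tau=\pm\sqrt\kappa$, moves the interfaces of $v$ in $Q_1$ within a compact subset of $Q_1$. The new energy is

$$\int_{J_v\cap Q_1}\psi_{v^-v^+}(\nu'-\tau\nu_d\nabla\vartheta,\ \nu_d)\,d\mathcal H^{d-1}.$$

Primes denote the first $d-1$ components. By (4.4) and Taylor's formula,

$$\Big|\int_{J_v\cap Q_1}\nu_d\,\nabla'\psi_{v^-v^+}(\nu)\cdot\nabla\vartheta\,d\mathcal H^{d-1}\Big|\le M\sqrt\kappa.\tag{4.8}$$

Let $\mathbb B=(\nabla')^2\psi_{ij}(e_d)$. Since $\varphi$ is convex and $t\ge\eta$, we have $\eta I\le\mathbb B\le MI$. Consider the vector

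$$\nu_d\nabla'\psi_{v^-v^+}(\nu)-\big(\lambda(v^+)-\lambda(v^-)\big)(\nu_d\zeta'+\mathbb B\nu').$$

Its norm is at most $M$ times the density of $X_v$. On interfaces from $i$ to $j$ this is Taylor's formula, and on the others the density is at least $1/2$.

We substitute this in (4.8). The term containing $\zeta'$ contributes $\int\zeta'\cdot\nabla\vartheta\,dx'=0$. We integrate the term containing $\mathbb B$ by parts and use (4.6) to get

$$\Big|\int f\operatorname{div}(\mathbb B\nabla\vartheta)\,dx'\Big|\le Mh^{1+1/(4d)}.$$

By the Hahn–Banach theorem, $\operatorname{div}(\mathbb B\nabla f)=\operatorname{div}\mu$ in $Q'_{1/2}$, for a vector measure $\mu$ of mass at most $Mh^{1+1/(4d)}$.

**Step 4: conclusion.** The fundamental solution $\Phi$ of $\operatorname{div}(\mathbb B\nabla\,\cdot)$ in $\mathbb R^{d-1}$ satisfies $|\nabla\Phi(x')|\le M|x'|^{2-d}$. Hence $f_1=\sum_k\partial_k\Phi*\mu_k$ has norm at most $Mh^{1+1/(4d)}$ in $L^1(Q'_{1/2})$.

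The function $f_2=f-f_1$ solves the homogeneous equation and has $L^1$ norm at most $Mh$. It becomes harmonic after a linear change of variables, so $|\nabla^2f_2|\le Mh$ in $Q'_{1/4}$.

Let $w$ equal $i$ below and $j$ above the tangent plane to the graph of $f_2$ at $0$. The ball $B(x,r\rho)$ lies in $\{|x'|<r\rho,\ |y|<1\}$. Using (4.5), (4.6) and $|\{u\neq v\}\cap Q_1|\le\kappa$, we find

$$|\{u\ne w\}\cap B(x,r\rho)|\le Mh\big((r\rho)^{d+1}+h^{1/(4d)}\big).$$

We first choose $r$ with $Mr\rho\le1/4$, then $h$ with $Mh^{1/(4d)}\le(r\rho)^d/2$. The right-hand side is then at most $h(r\rho)^d$. □

## 5. A finite-dimensional criterion for lower semicontinuity

### 5.1. Smooth convex densities

**Theorem 5.1.** *There exists $C_1=C_1(d)$ with the following property. Assume (H), and suppose that*

$$T_K\varphi\ge\varphi-\eta^{C_1}\qquad\text{for some }K\ge\exp(\eta^{-C_1}).$$

*Then $\varphi+\eta$ is BV-elliptic.*

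*Proof.* Take $r,h,\kappa,K_*$ from Proposition 4.2; they do not depend on $t$, and $\kappa\le\eta$. Choose $C_1$ so that (4.3) holds.

**Step 1.** The density $\psi=\varphi+\Lambda$ is BV-elliptic. Indeed, fix $(i,j,\nu)$ and take $\nu=e_d$. The density of $Y_w$ is nonnegative on interfaces between $i$ and $j$, by convexity. It is nonnegative on the other interfaces because $|\zeta|/2\le\Lambda\le\psi$. Integrating $Y_w\ge0$ over the cube of a competitor $w$ gives the claim.

**Step 2.** Suppose that $\psi=\varphi+t$ is BV-elliptic, with $\eta\le t\le\Lambda$. We prove that $\psi-\kappa$ is BV-elliptic.

Fix $(i,j,\nu)$, again with $\nu=e_d$. Let $\mathcal U$ be the set of partitions $u$ such that $\chi_{\{u=a\}}-\chi_{\{u_0=a\}}\in BV(\mathbb R^d)$ for all $a$. By the isoperimetric inequality, $\operatorname{dist}$ controls the $L^1$ distance on $\mathcal U$, so $(\mathcal U,\operatorname{dist})$ is a complete metric space. Define

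$$F_\psi(u)=\lim_{a\to\infty}\big(\mathcal I_\psi(u;Q_a)-\mathcal I_\psi(u_0;Q_a)\big).$$

Define likewise $F_\varphi$, and $F_1$ for the density $|p|$.

Two partitions $u,w\in\mathcal U$ have the same oriented jumps outside a set of area at most $\operatorname{dist}(u,w)$. Hence these limits exist and are Lipschitz functions on $\mathcal U$, and $F_1$ has Lipschitz constant at most $1$.

Since $|\{u\ne u_0\}|<\infty$, the area of $\partial Q_a\cap\{u\ne u_0\}$ tends to zero along a sequence $a\to\infty$. Thus (2.1) gives $F_\psi\ge0$ and $F_1\ge0$ on $\mathcal U$.

Let $w$ be any competitor. Ekeland's principle [13] provides $u\in\mathcal U$ such that

$$F_\psi(u)+\kappa\operatorname{dist}(u,w)\le F_\psi(w)\tag{5.1}$$

and $F_\psi(u)\le F_\psi(z)+\kappa\operatorname{dist}(u,z)$ for all $z\in\mathcal U$. In particular $u$ is $\kappa$-minimal.

For every $x$, the partition $u$ is $h$-flat in $B(x,\rho)$ when $\rho$ is large. By Proposition 4.2 it is $h$-flat in $B(x,r^k\rho)$ for all $k$. As $h<|B(0,1)|$, the set $\{u\notin\{i,j\}\}$ has no point of density one, and is therefore negligible.

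Since $u$ takes only the values $i$ and $j$, convexity gives

$$F_\varphi(u)\ge\nabla\varphi_{ij}(e_d)\cdot D\big(\lambda(u)-\lambda(u_0)\big)(\mathbb R^d)=0.$$

Consequently $F_\psi(u)\ge tF_1(u)\ge\kappa F_1(u)$. With (5.1), we conclude that

$$F_\psi(w)\ge\kappa\big(F_1(u)+\operatorname{dist}(u,w)\big)\ge\kappa F_1(w).$$

This is the BV-ellipticity of $\psi-\kappa$.

**Step 3.** Starting from $t=\Lambda$, finitely many applications of step 2 show that $\varphi+t$ is BV-elliptic for some $t\in[0,\eta)$. Adding $(\eta-t)|p|$ completes the proof. □

### 5.2. General case

**Theorem 5.2.** *There exists $C_2=C_2(d)$ with the following property. Let $\varphi\in\mathcal D(\Lambda)$ and $0<\eta\le1/(N\Lambda)$. If*

$$T_K\varphi\ge\varphi-\eta^{C_2}\qquad\text{for some }K\ge\exp(\eta^{-C_2}),$$

*then $\overline\varphi\ge\varphi-\eta$.*

*Proof.* Set $\kappa=\eta^{C_2}$. The quantities $M$ below do not depend on $C_2$. Lemma 2.3 gives $\varphi^c\le\varphi\le(1+M\kappa)\varphi^c$. By Lemma 2.2, it follows that $T_K\varphi^c\ge\varphi^c-M\kappa$.

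Let $\theta=\eta^4$, and let $\omega$ be a standard mollifier on $SO(d)$ supported in $\{\|R-I\|\le\theta\}$. Set

$$\varphi^\sharp_{ij}(p)=\int_{SO(d)}\varphi^c_{ij}(Rp)\,\omega(R)\,dR.$$

This density is convex, with $1\le\varphi^\sharp\le\Lambda$ and $|\varphi^\sharp-\varphi^c|\le\Lambda\theta$. Differentiating the mollifier shows that its derivatives up to order three are bounded by $A=C\Lambda\theta^{-3}$ on the sphere. Since $\mathcal P_K$ is invariant under rotations, averaging gives $T_K\varphi^\sharp\ge\varphi^\sharp-M\kappa$.

Choose $\eta_1=\eta^C\le\min(\theta,1/(N\Lambda A))$. For $C_2$ large, Theorem 5.1 applies with parameter $\eta_1$ and shows that $\varphi^\sharp+\eta_1$ is BV-elliptic. Since $\varphi^\sharp+\eta_1\le(1+2\Lambda\theta)\varphi$, we obtain

$$\overline\varphi\ge\frac{\varphi^\sharp}{1+2\Lambda\theta}\ge\varphi-M\kappa-3\Lambda^2\theta\ge\varphi-\eta.\qquad\square$$

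## 6. Error estimate for the relaxed surface tensions

We now iterate $T_K$ until the criterion of Theorem 5.2 is met.

**Theorem 6.1.** *There exists $C_3=C_3(d)$ such that, for all $N\ge2$, $\Lambda\ge2$, $\varphi\in\mathcal D(\Lambda)$ and $0<\varepsilon\le1$,*

$$\overline\varphi\le T_K\varphi\le\overline\varphi+\varepsilon\qquad\text{whenever }K\ge\exp\big((N\Lambda/\varepsilon)^{C_3}\big).$$

*Proof.* Set $\eta=\varepsilon/(N\Lambda)$, $\kappa=\eta^{C_2}$ and $K_0=\lceil\exp(\eta^{-C_2})\rceil$. Define $\varphi^{(0)}=\varphi$ and $\varphi^{(n+1)}=T_{K_0}\varphi^{(n)}$. By Lemma 2.2 this is a nonincreasing sequence in $\mathcal D(\Lambda)$. In particular its terms are $\Lambda^2$-Lipschitz on the sphere.

If $\varphi^{(n)}_{ij}-\varphi^{(n+1)}_{ij}$ exceeds $\kappa$ at some point of the sphere, it exceeds $\kappa/2$ on a cap of radius $\kappa/(4\Lambda^2)$. The quantity $\sum_{i\ne j}\int_{\mathbb S^{d-1}}\varphi^{(n)}_{ij}$, which lies between $0$ and $M$, then decreases by at least $1/M$. Hence $T_{K_0}\varphi^{(n)}\ge\varphi^{(n)}-\kappa$ for some $n\le M$. Theorem 5.2 yields

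$$\varphi^{(n)}-\eta\le\overline{\varphi^{(n)}}\le\overline\varphi.\tag{6.1}$$

It remains to realize $\varphi^{(n)}$ by a single polyhedral competitor. Let $\delta=\eta^2/(n+1)$. Lemma 9.1 provides an integer $L\le(\Lambda K_0/\delta)^C$ such that

$$T_{LK'}\varphi\le T_{K_0}T_{K'}\varphi+\delta\le(1+\delta)\,T_{K_0}T_{K'}\varphi\qquad\text{for all }K'\ge1.$$

Starting from $T_1\varphi\le\varphi$, induction gives

$$T_{L^n}\varphi\le(1+\delta)^n\varphi^{(n)}\le\varphi^{(n)}+2\eta^2\Lambda.$$

With (6.1), we obtain $T_{L^n}\varphi\le\overline\varphi+2\eta\le\overline\varphi+\varepsilon$. Finally $\log(L^n)\le M$, which is the announced bound. □

## 7. Applications

### 7.1. Algorithms

Call a density *rational semialgebraic* if the graphs of the $\varphi_{ij}$ are given by finite Boolean combinations of polynomial inequalities with rational coefficients. Crystalline and ellipsoidal norms with rational data are examples.

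**Corollary 7.1.** *For each $d$ there is an algorithm with the following specification. Its input consists of integers $N,\Lambda\geq 2$, a rational semialgebraic $\varphi\in\mathcal D(\Lambda)$, two phases $i\neq j$, a rational unit vector $\nu$ and a rational $\varepsilon\in(0,1]$. Its output is a rational number within $\varepsilon$ of $\overline\varphi_{ij}(\nu)$.*

*Proof.* A competitor in $\mathcal P_K$ is described by a cube, the coefficients of at most $K$ distinct hyperplanes, and one of finitely many assignments of phases to sign patterns. The area of a facet is a semialgebraic function of these data, since the facet can be triangulated with a number of simplices bounded in terms of $K$ and $d$.

Hence $(T_K\varphi)_{ij}(\nu)<c$ is a first-order statement over the reals, which can be decided by quantifier elimination [7]. We take $K$ from Theorem 6.1 with accuracy $\varepsilon/2$ and use bisection on $c$. □

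A relative error on $\varphi$ produces at most the same relative error on $\overline\varphi$. Other densities can therefore be treated through semialgebraic approximations.

For smooth densities we also obtain exact certificates. Say that $\varphi$ is *strictly BV-elliptic* if $\varphi-c$ is a BV-elliptic density for some $c>0$.

**Corollary 7.2.** *For each $d$ there is a procedure whose input is a rational semialgebraic density $\varphi$ of class $C^3$ away from $0$, together with bounds $2\le\varphi\le\Lambda$ and a bound on its derivatives up to order three on the sphere. Whenever it stops, it correctly tells whether $\mathcal I_\varphi$ is lower semicontinuous. It stops if $\varphi$ is strictly BV-elliptic or is not BV-elliptic.*

*Proof.* For $n=1,2,\dots$, perform two tests by quantifier elimination. If $T_n\varphi\ne\varphi$, answer no. If $\varphi-\eta$ satisfies the assumptions of Theorem 5.1 with $\eta=2^{-n}$ and some computed integer $K\ge\exp(\eta^{-C_1})$, answer yes. Both answers are correct by Theorems 2.1 and 5.1.

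If $\varphi$ is not BV-elliptic, the first test eventually succeeds, by Theorem 6.1. If $\varphi$ is strictly BV-elliptic, then $\varphi-\eta$ is BV-elliptic for small $\eta$. It is then convex by Lemma 2.3, and the second test succeeds. □

Along a family $\varphi+t$, this leaves at most one value of $t$ undecided.

### 7.2. Minimal partitions

**Corollary 7.3.** *Let $\Omega=Q_{1/2}$, $\varphi\in\mathcal D(\Lambda)$, $\|g_i\|_{L^\infty}\le\Lambda$ and $0<\varepsilon\le1$. If $K\ge\exp((N\Lambda/\varepsilon)^C)$, then the functional (1.1) satisfies*

$$\inf\mathcal J\le\inf_{\mathcal P_K}\mathcal J\le\inf\mathcal J+\varepsilon.$$

*Proof.* Let $\eta=\varepsilon/(N\Lambda)$, and let $\kappa$ be a large power of $\eta$. Take $u$ with $\mathcal J(u)\le\inf\mathcal J+\kappa$. Comparison with a constant partition gives $P(u;\Omega)\le\mathcal I_\varphi(u;\Omega)\le3\Lambda$.

Extend $u$ by a constant, and apply Proposition 3.2 with $\psi=\overline\varphi$ and $U=(1-2\kappa)\Omega$. Dilating $U$ onto $\Omega$, we get a polyhedral partition $v$ such that

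$$\mathcal I_{\overline\varphi}(v;\Omega)\le\mathcal I_\varphi(u;\Omega)+M\kappa,\qquad|\{v\ne u\}\cap\Omega|\le M\kappa,$$

with $M$ independent of $\kappa$.

By Theorem 6.1, $T_{K'}\varphi\le(1+\kappa)\overline\varphi$ for some $K'\le\exp(\kappa^{-C})$. Lemma 9.1, applied to $v$ with $\delta=\kappa$, then gives $w$ with $\mathcal J(w)\le\inf\mathcal J+M\kappa$. Its jump set lies in at most $\exp(\kappa^{-C})$ hyperplanes. □

## 8. Conclusion

We have shown that, for positive Lipschitz surface tensions, the relaxation of a multiphase interface energy is determined to any given accuracy by partitions of explicitly bounded complexity. The inequalities of Theorem 5.2 play, up to that accuracy, the role that the triangle inequality plays for isotropic tensions. The bound on the complexity is too large for direct numerical use, and we do not know whether the logarithmic rate is optimal.

## 9. Appendix

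The following lemma inserts nearly optimal competitors along the facets of a polyhedral partition. Since facets may be arbitrarily close to each other, we first move them apart.

**Lemma 9.1.** *Let $\varphi\in\mathcal D(\Lambda)$, $K,K'\ge1$ and $0<\delta<1$. Let $Q$ be an open unit cube centered at $0$, and let $u\in\mathcal P_K$. There exists $w\in\mathcal P_{LK'}$, with $L=\lfloor(\Lambda K/\delta)^C\rfloor$, such that*

$$\mathcal I_\varphi(w;Q)\le\mathcal I_{T_{K'}\varphi}(u;Q)+\delta,\qquad|\{w\ne u\}\cap Q|\le\delta.$$

*If $u$ is a competitor for $(i,j,\nu)$ in $Q$, then $w$ can be chosen to be one as well.*

*Proof.* Consider the distinct hyperplanes which carry $J_u$ or a face of $Q$. Write them as $\{a_k=0\}$, $1\le k\le m$, with $a_k$ affine, $|\nabla a_k|=1$ and $m\le K+2d$. They divide $\overline Q$ into at most $Cm^d$ relatively open convex faces $F$.

The subdifferential of the convex function $g=\sum_k|a_k|$ is constant on each face, equal to a set $Z_F\subset\overline B(0,m)$. Let $0<\ell<1/(8m)$. Every point of $\mathbb R^d$ belongs to $x+\ell\,\partial g(x)$ for exactly one $x$. Therefore the sets $F+\ell Z_F$ are disjoint, cover $(1-2m\ell)Q$, and lie in $(1+2m\ell)\overline Q$.

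We define a partition as follows.

- If $\dim F=d$, then $F+\ell Z_F$ is a translate of $F$. We give it the value of $u$ on $F$.
- If $\dim F=d-1$ and $F\subset Q$, then $F+\ell Z_F$ is a right prism of height $2\ell$ joining the translates of the two adjacent cells. We give each half the value of the cell that it touches.
- Everywhere else we use the flat boundary datum if $u$ is a competitor, and a constant otherwise.

Set $Q^*=(1+4m\ell)Q$ in the competitor case and $Q^*=(1-2m\ell)Q$ otherwise. The midsections of the prisms are translates of the facets of $u$. We claim that all other interfaces in $Q^*$ have total area at most $Cm^{d+1}\ell$.

Indeed, the lateral walls of each prism have area at most $C\ell$. In the competitor case there are two further contributions. A translated facet of $\partial Q$ carries a jump only within distance $m\ell$ of the flat interface. The flat interface itself survives only in $Q^*\setminus(1-2m\ell)Q$ and in the sets $F+\ell Z_F$ with $\dim F\le d-2$. Each of these pieces has area at most $Cm\ell$, which proves the claim.

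Now consider a prism whose halves carry different phases. Choose a competitor in $\mathcal P_{K'}$ for these phases and the normal of the midsection, with energy within $\ell$ of the corresponding value of $T_{K'}\varphi$. Tile the midplane by copies of its cube, scaled to side $2\ell$, and insert the scaled competitor in each cube contained in the prism. Since the midsection is convex and has diameter at most $\sqrt d$, this uses at most $C\ell^{1-d}$ cubes and leaves an area at most $C\ell$ uncovered.

Finally, dilate $Q^*$ onto $Q$ and call the result $w$. Then

$$\mathcal I_\varphi(w;Q)\le\mathcal I_{T_{K'}\varphi}(u;Q)+C\Lambda m^{d+1}\ell,$$

and $J_w$ lies in at most $Cm^{d+1}\ell^{1-d}K'$ hyperplanes. In $Q$, the partitions $w$ and $u$ differ only within distance $Cm\ell$ of the $m$ original hyperplanes. In the competitor case, $w$ equals the flat datum outside a compact subset of $Q$. The choice $\ell=\delta/(C\Lambda m^{d+1})$ completes the proof. □
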